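# A short proof of the local-in-time optimality conditions for a state-constrained SARS-CoV-2 model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Marinoschi's problem of choosing two constant testing rates in a five-compartment epidemic model, under an upper bound on the isolated population. The first order optimality conditions were originally obtained by penalization, estimates for the dual system and a singular passage to the limit. We derive them from one scalar Gronwall inequality and the separation of two convex sets in the plane. The multiplier can be taken to have at most two atoms. The proof applies for all cost weights if $T\mathrm e^{bT}<1$, where $T$ is the horizon and $b$ bounds the transmission rates. It also applies on the original interval $T<T_{loc}$ if the state weight satisfies $\alpha_0\ge 1/4$, which is less than the original argument tacitly requires. A multiplier is also recovered as a weak\* limit, in the space of measures, of the penalty terms. Two examples show that the original statement fails without a lower bound on $\alpha_0$, and that the limit cannot in general be taken along a sequence in $(L^\infty)^*$.

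## 1 Introduction

A limited capacity for isolating or treating patients enters an epidemic control problem as a state constraint. The corresponding Lagrange multiplier is a measure, and the dual state may jump. The main difficulty is to prove that the optimality conditions are normal, meaning that the multiplier of the cost does not vanish.

For epidemic models with time-dependent controls, such constraints have been treated by the Pontryagin principle, for instance in [1] and [9]. That principle allows the multiplier of the cost to be zero. When there are finitely many control parameters, the problem is a semi-infinite program. Multipliers with finitely many atoms are then obtained by a separation argument going back to John [6]; see [2, Section 5.4], [3] and, for control problems, [8]. In that theory normality is derived from a constraint qualification, which must be checked for the model at hand.

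Marinoschi [7, Theorem 2.8] obtained normal conditions on a short time interval for the model recalled below. Her proof introduces a penalized problem, derives its optimality system and bounds the total variation of its dual state. It then passes to the limit by Helly's theorem and compactness in $(L^\infty)^*$. We know of no other proof of this theorem.

Here we give a direct proof which needs none of these steps. Its new ingredient is the following observation: on a short interval, lowering both testing rates in the same proportion lowers the isolated population, to first order, at every time when the capacity is reached. This is a constraint qualification of Mangasarian–Fromovitz type. The remaining steps, duality and John's separation argument, are classical, and we write them out.

### 1.1 Mathematical model

The state $X=(S,A,I,L,R)$ consists of the susceptible, undetected asymptomatic, undetected symptomatic, isolated and recovered fractions of the population. The control is the pair of testing rates $l=(l_A,l_I)\in U:=[0,1]^2$. With

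$$k_0=\beta_AA+\beta_II,\qquad k_1=\sigma+\mu_A+l_A,\qquad k_2=\mu_I+l_I,$$

the SAILR model of [7] reads

$$X'=BX,\quad X(0)=X_0,\qquad
B=\begin{pmatrix}-k_0&0&0&0&\xi\\ k_0&-k_1&0&0&0\\ 0&\sigma&-k_2&0&0\\ 0&l_A&l_I&-\mu_L&0\\ 0&\mu_A&\mu_I&\mu_L&-\xi\end{pmatrix}.\tag{1.1}$$

The functions $\beta_A,\beta_I,\xi\in L^\infty(0,\infty)$ and the constants $\sigma,\mu_A,\mu_I,\mu_L$ are nonnegative. The components of $X_0=(S_0,A_0,I_0,L_0,R_0)$ are nonnegative and have sum $1$. We denote the coordinate vectors of $\mathbb R^5$ by $v_S,v_A,v_I,v_L,v_R$.

### 1.2 Problem statement

**Problem $(P)$.** Given $T,\alpha_0,\alpha_1>0$ and $\widehat L>L_0$, minimize

$$J(l)=\frac{\alpha_0}{2}\int_0^T(A^2+I^2)\,dt+\frac{\alpha_1}{2}|l|^2$$

over $l\in U$, subject to (1.1) and to $L\le\widehat L$ on $[0,T]$.

Throughout, $l^*$ is an optimal pair, and an asterisk marks the quantities associated with it. We set

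$$Z=\{t\in[0,T];\ L^*(t)=\widehat L\},\qquad b=\max\{\|\beta_A\|_\infty,\|\beta_I\|_\infty\},\qquad m=\max\{l_A^*,l_I^*\}.$$

We shall prove the optimality conditions under the hypothesis

$$Z=\emptyset\qquad\text{or}\qquad \kappa:=m\int_0^T\mathrm e^{bt}\,dt<1.\tag{H}$$

The hypothesis $T<T_{loc}$ of [7, Theorem 2.8] means that

$$4\alpha_0\mu_LT^{3/2}\mathrm e^{GT}<1,\qquad L_0-y_1+4\alpha_0(F_1+\rho\mu_L)T^{3/2}\mathrm e^{GT}<\rho,\tag{1.2}$$

where $0<y_1<L_0$, $L_0-y_1<\rho<\widehat L-y_1$ and

$$F_1=l_A^*\|A^*\|_\infty+l_I^*\|I^*\|_\infty+\mu_L(\|L^*\|_\infty+y_1).$$

The Gronwall constant $G$ is an unspecified constant $C$ times a sum of nonnegative terms which include $\|\beta_A\|_\infty$ and $\|\beta_I\|_\infty$. We fix any $C\ge1/2$, so that $2G\ge b$.

The statement in [7] needs two corrections, and we prove all of its conclusions subject to them.

1. *The weight $\alpha_0$ in (1.2) must be bounded below.* Multiplying $J$ by a small constant does not change the problem, but makes $T_{loc}$ arbitrarily large. The cause is in the proof of [7, Proposition 2.6], where $(8E_\varepsilon^2T)^{1/2}$ is bounded by $4\alpha_0E_\varepsilon\sqrt T$. This presupposes $\alpha_0\ge1/\sqrt2$. We need only $\alpha_0\ge1/4$.
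2. *The limit of the penalty terms in $(L^\infty(0,T))^*$ must be taken along a subnet.* A subsequence suffices in the space of measures $\mathcal M([0,T])=C([0,T])^*$.

In Section 2 we prove the key estimate (Proposition 2.2) and the optimality conditions (Theorem 2.4). The penalty terms play no part in that proof and are treated afterwards, in Proposition 2.5. Section 3 shows that both corrections are necessary. Section 4, which is independent of the rest, gives a short proof of the stability theorem of [7].

## 2 Problem $(P)$

We use a standard property of compartmental matrices (see [5]). If $k_0$ is a given bounded nonnegative function, then *the columns of the evolution matrix $\Phi(t,\tau)$, $t\ge\tau$, of $x'=Bx$ are probability vectors*. Indeed, they are nonnegative because $B+c\,\mathrm{Id}$ has nonnegative entries for large $c$. Their sums remain equal to $1$ because the columns of $B$ have sum zero.

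**Proposition 2.1.** *For each $l\in U$, system (1.1) has a unique solution $X(\cdot\,;l)\in(W^{1,\infty}(0,T))^5$, and its components lie in $[0,1]$. The map $l\mapsto X(\cdot\,;l)$ is of class $C^1$ with values in $C([0,T];\mathbb R^5)$.*

**Proof.** Replace $k_0$ by its positive part. By the property above, the unique local solution remains a probability vector. Hence it is global and solves (1.1). The right-hand side of (1.1) is polynomial in $(X,l)$ with bounded coefficients, which gives uniqueness. Smoothness follows from the implicit function theorem applied to the integral form of (1.1), whose derivative in $X$ is the identity minus a Volterra operator. $\square$

In particular, the admissible set is compact. It contains $l=0$, so $(P)$ has a solution.

### 2.1 The system in variations

Let $g(t)=\nabla_lL(t;l^*)\in\mathbb R^2$, and let $x=(s,a,i,\ell,r)$ be the derivative of $X$ at $l^*$ in a direction $\omega=(\omega_A,\omega_I)$. Thus $\ell=\omega\cdot g$. Differentiation of (1.1) gives $x(0)=0$ and

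$$x'=B^*x+\phi\,(v_A-v_S)+h,\tag{2.1}$$

where

$$\phi=S^*(\beta_Aa+\beta_Ii),\qquad h=\omega_AA^*(v_L-v_A)+\omega_II^*(v_L-v_I).$$

**Proposition 2.2.** *If $\kappa<1$, then $l^*\cdot g(t)\ge(1-\kappa)(\widehat L-L_0)>0$ for all $t\in Z$.*

**Proof.** Take $\omega=l^*$ and set

$$u=l_A^*A^*+l_I^*I^*,\qquad y(t)=\int_0^t(|\phi|+u)\,d\tau.$$

If $c\in[0,\gamma]^5$, then $c\cdot\Phi(t,\tau)v_j\in[0,\gamma]$ for each $j$, so $|c\cdot\Phi(t,\tau)(v_j-v_k)|\le\gamma$. Variation of constants in (2.1) therefore gives $|c\cdot x(t)|\le\gamma y(t)$. In particular, $|\phi|\le by$ and $|l_A^*a+l_I^*i|\le my$. By the definition of $y$ and the fourth row of (2.1),

$$y'\le by+u,\qquad \ell'+\mu_L\ell\ge u-my.$$

Write $E_\lambda(t)=\mathrm e^{\lambda t}$, let $*$ denote convolution on $[0,t]$, and put

$$V=E_{-\mu_L}*u=L^*-L_0E_{-\mu_L}.$$

The first inequality gives $y\le E_b*u$. Since convolution is commutative, the second gives

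$$\ell\ge V-m\,E_b*V.$$

Now let $t\in Z$. Then $V(t)\ge\widehat L-L_0$, and for $\tau\le t$ we have $V(\tau)\le\widehat L-L_0\mathrm e^{-\mu_Lt}=V(t)$. Hence $\ell(t)\ge(1-\kappa)V(t)$. $\square$

### 2.2 The optimality conditions for problem $(P)$

For $\nu\in\mathcal M([0,T])$, the dual system of [7] for $\psi=(p,q,d,e,f)$ is

$$\begin{aligned}
&p'+k_0^*(q-p)=0,\\
&q'+\beta_AS^*(q-p)-k_1^*q+\sigma d+l_A^*e+\mu_Af=-\alpha_0A^*,\\
&d'+\beta_IS^*(q-p)-k_2^*d+l_I^*e+\mu_If=-\alpha_0I^*,\\
&e'+\mu_L(f-e)=-\nu,\\
&f'+\xi(p-f)=0,
\end{aligned}\tag{2.2}$$

in $\mathcal D'(0,T)$, with $\psi(T)=0$. We take $\psi$ right-continuous. As usual, an atom at $T$ produces a final jump: $\psi(T-)=\nu(\{T\})v_L$.

**Proposition 2.3.** *System (2.2) has a unique solution, with $p,q,d,f\in W^{1,\infty}(0,T)$ and $e\in BV([0,T])$. Moreover,*

$$w(\nu):=\nabla J(l^*)+\int_{[0,T]}g\,d\nu=\alpha_1l^*-\left(\int_0^TA^*(q-e)\,dt,\ \int_0^TI^*(d-e)\,dt\right).\tag{2.3}$$

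**Proof.** Since $\phi$ is linear in $x$, we can write (2.1) as $x'=Mx+h$. Then (2.2) reads

$$\psi'+M^{\mathsf T}\psi=-\eta,\qquad \eta=\alpha_0(A^*v_A+I^*v_I)\,dt+v_L\nu.$$

If $Y$ is a fundamental matrix for $M$, the unique solutions of these two linear problems are

$$x(t)=Y(t)\int_0^tY^{-1}h\,d\tau,\qquad \psi(t)=Y(t)^{-\mathsf T}\int_{(t,T]}Y^{\mathsf T}d\eta.$$

Thus $\psi$ has bounded variation and its jumps are multiples of $v_L$. The components $p,q,d,f$ are continuous, and their derivatives are bounded by (2.2). Fubini's theorem gives

$$\omega\cdot(w(\nu)-\alpha_1l^*)=\int_{[0,T]}x\cdot d\eta=\int_0^Th\cdot\psi\,dt$$

for every $\omega$, which is (2.3). $\square$

We call $\nu$ a *multiplier* if $\nu\ge0$, $\operatorname{supp}\nu\subset Z$ and the solution of (2.2) satisfies

$$l_A^*=P_{[0,1]}\left(\frac1{\alpha_1}\int_0^TA^*(q-e)\,dt\right),\qquad
l_I^*=P_{[0,1]}\left(\frac1{\alpha_1}\int_0^TI^*(d-e)\,dt\right),\tag{2.4}$$

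where $P_{[0,1]}$ is the projection onto $[0,1]$. By (2.3), the relations (2.4) are equivalent to

$$w(\nu)\in Q:=\{w\in\mathbb R^2;\ w\cdot(l-l^*)\ge0\ \text{ for all } l\in U\}.\tag{2.5}$$

**Theorem 2.4.** *Let $l^*$ be optimal in $(P)$ and assume (H). Then there is a multiplier $\nu$, and it can be chosen as a sum of at most two point masses. For every multiplier, the absolutely continuous and singular parts of $e'$ and $\nu$ satisfy*

$$\begin{gathered}
(e')_a+\nu_a=\mu_L(e-f)\ \text{ a.e.},\qquad (e')_s+\nu_s=0\ \text{ in }\mathcal D'(0,T),\\
\nu_a\ge0,\qquad \nu_a=0\ \text{ a.e. outside }Z,\qquad \nu_s\ge0,\qquad \operatorname{supp}\nu_s\subset Z.
\end{gathered}\tag{2.6}$$

*Hypothesis (H) holds if $T\mathrm e^{bT}<1$. It also holds if $T<T_{loc}$ and $\alpha_0\ge1/4$.*

**Proof.** Let $K\subset\mathbb R^2$ be the convex hull of the compact set $\{\nabla J(l^*)\}\cup g(Z)$. We claim that $K$ meets the closed convex cone $Q$.

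Otherwise, strict separation gives $\omega$ with $\omega\cdot w<0$ on $K$ and $\omega\cdot w\ge0$ on $Q$. The second property means that $\omega_j\ge0$ when $l_j^*=0$ and $\omega_j\le0$ when $l_j^*=1$. So $l^*+\lambda\omega\in U$ for small $\lambda>0$, and

$$L(t;l^*+\lambda\omega)=L^*(t)+\lambda\,\omega\cdot g(t)+o(\lambda)\quad\text{uniformly in }t.$$

For some $c>0$ we have $\omega\cdot g\le-c$ on an open neighborhood of $Z$, and $L^*\le\widehat L-c$ on its complement. Hence $l^*+\lambda\omega$ is admissible for small $\lambda>0$. Since $\omega\cdot\nabla J(l^*)<0$, this contradicts optimality.

Thus $Q$ contains a finite convex combination

$$w=\lambda_0\nabla J(l^*)+\sum_{j\ge1}\lambda_jg(t_j),\qquad t_j\in Z.$$

The choice $l=0$ in the definition of $Q$ gives $w\cdot l^*\le0$. Since $l^*\cdot g>0$ on $Z$ by Proposition 2.2, we must have $\lambda_0>0$. Then $\nu=\sum_{j\ge1}(\lambda_j/\lambda_0)\delta_{t_j}$ satisfies (2.5), so it is a multiplier. A nonnegative combination of vectors in the plane is a nonnegative combination of at most two of them, so two atoms suffice. The relations (2.6) follow from the Lebesgue decomposition of $\nu$ and of the fourth equation in (2.2).

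For the last two assertions, note that $\kappa\le T\mathrm e^{bT}$. If $Z\ne\emptyset$, then $(L^*)'\le F_1$ gives $0<\widehat L-L_0\le F_1T$. So (1.2) implies

$$4\alpha_0F_1T^{3/2}\mathrm e^{GT}<\rho+y_1-L_0<\widehat L-L_0\le F_1T.$$

For $\alpha_0\ge1/4$ this yields $T\mathrm e^{bT}\le T\mathrm e^{2GT}<1$. $\square$

The last computation covers every $\alpha_0>0$ if the factor $4\alpha_0$ in (1.2) is replaced by $\max\{4\alpha_0,1\}$.

### 2.3 The limit of the penalty terms

In [7] the multiplier is also described as a limit of penalty terms. Proposition 2.2 gives this description too, by the usual argument that bounds multipliers under a constraint qualification. As in [7], fix $\alpha_2>0$ and let $l_\varepsilon$ minimize

$$J_\varepsilon(l)=J(l)+\frac{\alpha_2}{2\varepsilon}\int_0^T\big((L-\widehat L)^+\big)^2dt+\frac12|l-l^*|^2$$

over the compact set $U$. Put $\nu_\varepsilon=\frac{\alpha_2}{\varepsilon}(L(\cdot\,;l_\varepsilon)-\widehat L)^+$.

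**Proposition 2.5.** *Assume (H). As $\varepsilon\to0$, the family $\nu_\varepsilon$ is bounded in $L^1(0,T)$. It therefore converges weak\* in $\mathcal M([0,T])$ along a sequence, and weak\* in $(L^\infty(0,T))^*$ along a subnet. Every such limit, acting on $C([0,T])$, is a multiplier.*

**Proof.** Since $J_\varepsilon(l_\varepsilon)\le J(l^*)$, each cluster point $\bar l$ of $l_\varepsilon$ is admissible and satisfies $J(\bar l)+\frac12|\bar l-l^*|^2\le J(l^*)$. Hence $l_\varepsilon\to l^*$, and $\nu_\varepsilon$ eventually vanishes outside any given neighborhood of $Z$. Minimality of $l_\varepsilon$ gives

$$\left(\nabla J(l_\varepsilon)+l_\varepsilon-l^*+\int_0^T\nabla_lL(t;l_\varepsilon)\,\nu_\varepsilon\,dt\right)\cdot(l-l_\varepsilon)\ge0,\qquad l\in U.\tag{2.7}$$

By Propositions 2.1 and 2.2, there is $c>0$ such that, for small $\varepsilon$, we have $l_\varepsilon\cdot\nabla_lL(t;l_\varepsilon)\ge c$ wherever $\nu_\varepsilon(t)>0$. Taking $l=0$ in (2.7) bounds $\int_0^T\nu_\varepsilon\,dt$, and the Banach–Alaoglu theorem applies. Any limit is nonnegative and supported in $Z$. Since $\nabla_lL(\cdot\,;l_\varepsilon)\to g$ uniformly, (2.7) becomes (2.5) in the limit. $\square$

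## 3 Necessity of the two corrections

Both examples use the data

$$\sigma=\mu_L=0,\quad \xi=\beta_I=0,\quad \mu_A=\mu_I=1,\quad X_0=(1-7\delta,\,6\delta,\,0,\,\delta,\,0),$$

$$\theta(t)=5\mathrm e^{-t}+\mathrm e^{t/4},\qquad \beta_A=1+\theta'/\theta\in(0,5/4),$$

with $\delta>0$ small. Then $I\equiv0$, so $l_I^*=0$. We put $l_I=0$, write $z=l_A$, and regard $J$ and $\Lambda:=L(T)$ as functions of $z$.

The pair $(S,A/\delta)$ solves a system that depends smoothly on $(\delta,z)$ up to $\delta=0$, where its solution is $(1,\theta(t)\mathrm e^{-zt})$. Therefore, for fixed $T$, as $\delta\to0$,

$$\frac{\Lambda(z)-\delta}{\delta}\to D(z):=z\int_0^T\theta\,\mathrm e^{-zt}dt,\qquad
\frac1{\delta^2}\int_0^TA^2dt\to\int_0^T\theta^2\mathrm e^{-2zt}dt$$

in $C^1([0,1])$. The last function has a negative derivative on $[0,1]$. Choosing first $\delta$ and then $\alpha_1/\alpha_0$ small, we get $J'<0$ on $[0,1]$.

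For $z>0$ the function $L$ is strictly increasing in time. So the optimal control $z^*$ is the largest $z$ with $\Lambda(z)\le\widehat L$. If $0<z^*<1$, then $Z=\{T\}$, and for $\nu$ supported in $Z$ the first relation in (2.4) is equivalent to

$$J'(z^*)+\nu(\{T\})\,\Lambda'(z^*)=0.\tag{3.1}$$

**Example 3.1 (no multiplier exists, although $T<T_{loc}$).** Let $T=16$. Then

$$D(1/4)>4,\qquad D(1/2)<\tfrac{11}{3},\qquad D(1)=\tfrac52(1-\mathrm e^{-32})+\tfrac43(1-\mathrm e^{-12})>3.8.$$

For small $\delta$, the minimum of $\Lambda$ on $[1/4,1]$ is therefore attained only at interior points. Let $\widehat L$ be this minimum, which exceeds $L_0$. Then $z^*\in(1/4,1)$ and $\Lambda'(z^*)=0$. So (3.1) fails for every real value of $\nu(\{T\})=e(T-)$.

Now multiply $\alpha_0$ and $\alpha_1$ by the same small constant. This changes none of $z^*,F_1,G,y_1,\rho$, and it makes (1.2) true. Thus $T<T_{loc}$ is not sufficient without a lower bound on $\alpha_0$. The example also shows that (H) cannot be omitted from Theorem 2.4.

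**Example 3.2 (no sequential limit in $(L^\infty)^*$).** Let $T\le1/2$, so that $T\mathrm e^{bT}<1$. We have $D'(z)=\int_0^T\theta\,\mathrm e^{-zt}(1-zt)\,dt>0$, so $\Lambda'>0$ on $[0,1]$ for small $\delta$. Take $\widehat L=\Lambda(1/2)$. Then $z^*=1/2$, and by (3.1) the only multiplier is a nonzero point mass at $T$.

Suppose that $\nu_{\varepsilon_n}$ converged weak\* in $(L^\infty(0,T))^*$ for some sequence $\varepsilon_n\to0$. Since $L^1(0,T)$ is weakly sequentially complete, the limit would be an integrable function. This contradicts Proposition 2.5.

Here $-\frac32A^*\le(A^*)'\le0$, so $\widehat L-L_0\ge F_1T\mathrm e^{-3T/2}$. Hence, for any given $\alpha_0$, this example satisfies (1.2) when $T$ is small and $\rho$ is close to $\widehat L-y_1$.

## 4 System stability

The other theorem of [7] also has a short proof. It uses a linear Lyapunov function of the kind described in [10]. An analogous result for the SIDARTHE model is in [4].

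**Theorem 4.1** (cf. [7, Theorem 4.1])**.** *Let $\xi=0$ and let $\beta_A,\beta_I$ be constant. Assume that $k_1,k_2,\mu_L$ and $\beta:=k_2\beta_A+\sigma\beta_I$ are positive, and put $\overline S=k_1k_2/\beta$. The linear system for $(A,I,L)$ obtained by fixing $S=S_\infty\ge0$ is asymptotically stable if and only if $S_\infty<\overline S$. Every solution of (1.1) tends to a point $(\widetilde S,0,0,0,1-\widetilde S)$, and $\widetilde S<\overline S$ if $A_0+\beta_II_0>0$.*

**Proof.** One eigenvalue of the linear system is $-\mu_L$. The block for $(A,I)$ has determinant $\beta(\overline S-S_\infty)$. When this is positive, $\beta_AS_\infty<k_1$, so the trace of the block is negative. This proves the first assertion.

From $(S+A)'=-k_1A$ we get $A\in L^1(0,\infty)$, and the equations for $I$ and $L$ then give $I,L\in L^1(0,\infty)$. These three functions have bounded derivatives, so they tend to zero. Also, $S$ decreases to a limit $\widetilde S$. The function $W=k_2A+\beta_I\overline S I$ tends to zero and satisfies

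$$W'=k_2(S-\overline S)(\beta_AA+\beta_II).$$

If $\widetilde S\ge\overline S$, then $W$ is nondecreasing, which forces $W(0)=0$. $\square$

The conditions $\mu_L>0$ and $A_0+\beta_II_0>0$ are implicit in [7]. Without the first, $L$ is nondecreasing. Without the second, $S\equiv S_0$.

## 5 Conclusions

Under (H), the optimality conditions for $(P)$ follow from the inequality $l^*\cdot\nabla_lL>0$ at the times when the capacity is reached. This inequality comes from the compartmental structure, which reduces the five equations in variations to one scalar estimate. The multiplier can then be chosen so that the dual system is an ordinary linear system with at most two jumps.

The sufficient condition $T\mathrm e^{bT}<1$ does not involve the cost weights, the capacity or the initial state. By Example 3.2, it includes cases where the constraint is active and the multiplier is nonzero. By Example 3.1, the normal conditions can fail on long intervals.
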